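\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\fdd}{\stackrel{\textnormal{fdd}}{=}}
\newcommand{\ed}{\stackrel{d}{=}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

\title[Hadamard self-similarity in law]{Hadamard self-similarity in law:\\ the geometry of fractal connectivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A covariance that scales entry by entry at all scales must be fractally connected: each cross exponent $h_{pq}$ is the average of $h_{pp}$ and $h_{qq}$. We determine when, below an integral scale, a departure from this rule can come from an exact symmetry, namely that $X(c\,\cdot)$ has the law of $M_cX$ for an independent random diagonal matrix $M_c$. All processes are centered and mean-square continuous, with stationary increments. We first give a necessary and sufficient condition on a L\'evy multiplier $M$ for a mixing process with this symmetry to exist. Any sufficiently small correlations between its components can be prescribed. We then characterize the Hurst matrices with entries in $(0,1)$ that occur when all pairs of components are correlated. The departures $2h_{pq}-h_{pp}-h_{qq}$ are exactly the squared Euclidean distances. If every component is a fractional Brownian motion they are exactly the $\ell_1$ distances, and if the process is Gaussian they vanish. Finally, we construct mixing processes for a class of noncommuting compound Poisson multipliers with jump rate below $1$, and show by an example that this bound cannot be raised for processes whose components are almost surely nonzero.
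\end{abstract}

\maketitle

\section{Introduction}

\subsection{Multivariate scale invariance}

In one dimension, a power law in the second moments of a signal is usually read as the trace of a symmetry of its distribution. Fractional Brownian motion (fBm) is the standard example. The same reading is available for an $m$-variate process $X=(X_1,\dots,X_m)^*$ such that
\begin{equation}\label{e:vss}
\{X(ct)\}_{t\in\R}\fdd\{\diag(c^{h_1},\dots,c^{h_m})X(t)\}_{t\in\R},\qquad c>0
\end{equation}
(see \cite{LPS,DP}). Under \eqref{e:vss}, $\E X_p(t)X_q(t)$ is proportional to $t^{h_p+h_q}$, so the cross exponents are fixed by the marginal ones. This is known as \emph{fractal connectivity} \cite{ABMB}.

\subsection{Departures from fractal connectivity}

Brain recordings do not appear to follow this rule \cite{CAH}. This led Wendt, Didier, Combrexelle and Abry \cite{WDCA} to give each entry of the covariance its own exponent. Their ideal model has a symmetric Hurst matrix $H=(h_{pq})$ and, with unit variances, the covariance
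\begin{equation}\label{e:ideal}
\E X_p(s)X_q(t)=\frac{\rho_{pq}}2\big\{|s|^{2h_{pq}}+|t|^{2h_{pq}}-|t-s|^{2h_{pq}}\big\}.
\end{equation}
We write $h_q=h_{qq}$ and measure the departure by
\begin{equation}\label{e:gamma}
\gamma_{pq}=2h_{pq}-h_p-h_q .
\end{equation}
The correlation at scale $t$ is then $\rho_{pq}t^{\gamma_{pq}}$. As observed in \cite{WDCA}, it can stay bounded over all $t>0$ only if $\rho_{pq}\gamma_{pq}=0$. That paper therefore gives up exactness. It introduces Hadamard fractional Brownian motion (HfBm), a Gaussian process for which \eqref{e:ideal} holds in the coarse scale limit, and develops estimation and testing for it.

This leaves the meaning of the cross exponents open. Hadamard scaling is a property of second moments, and no counterpart of \eqref{e:vss} stands behind it. Can a departure from fractal connectivity come from an exact symmetry of the law? If so, which Hurst matrices can occur, and what do they say about the process?

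\subsection{Random multipliers}

For scalar signals, the usual way to relax self-similarity is to restrict time to a bounded window and to replace $c^h$ by an independent random factor \cite{MFC,Ven}. Bacry and Muzy \cite{BM}, building on Barral and Mandelbrot \cite{BaMa}, constructed stationary random measures with this property. Running an fBm in the time defined by such a measure gives further examples, as does integrating a cascade against a sufficiently persistent fBm \cite{Lud}. Grahovac \cite{Gra} showed that every L\'evy process is the log-factor of some process, but his construction does not impose stationary increments.

A multivariate version with a diagonal random factor was proposed by Bacry, Delour and Muzy \cite{BDM}. In their model all covariances are linear in the lag. Later models and analysis tools are described in \cite{AWJD}, and \cite{ZBM} studies a Gaussian log-volatility with a full matrix of exponents. For matrix-valued cascades, Chevillard, Rhodes and Vargas \cite{CRV} built a Gaussian chaos in which noncommutativity adds logarithmic corrections to the power laws. To our knowledge, neither the multipliers nor the Hurst matrices compatible with exact invariance and stationary increments have been characterized. Time changes do not settle the matter. Independent fBms run on different clocks are uncorrelated, while correlated ones fall out of step and in general lose the joint stationarity of their increments.

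\subsection{Goals, contributions and outline}

We study the relation $X(c\,\cdot)\ed M_cX$ on a bounded window, for centered, mean-square continuous processes with stationary increments (Section~\ref{s:model}). There are three results.

First, we find all diagonal L\'evy multipliers of mixing processes (Theorem~\ref{t:mult}, Section~\ref{s:exist}). With $\E|M_{c,q}|^r=c^{\zeta_q(r)}$, the condition is that $\zeta_q(2)>0$ and $\zeta_q<1$ on $[0,1]$ for every $q$. The process can be given the ideal covariance \eqref{e:ideal} on the window, with any sufficiently small correlations $\rho_{pq}$.

Second, we find all Hurst matrices with entries in $(0,1)$, for processes whose components are pairwise correlated (Theorem~\ref{t:hurst}, Section~\ref{s:hurst}). The answer is geometric:
\begin{center}
\begin{tabular}{l|l}
class of processes & admissible departures\\ \hline
no further restriction & $\gamma_{pq}=\|x_p-x_q\|_2^2$\\
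every component an fBm & $\gamma_{pq}=\|x_p-x_q\|_1$\\
jointly Gaussian & $\gamma_{pq}=0$
\end{tabular}
\end{center}
Here $x_1,\dots,x_m$ are arbitrary points of a finite-dimensional space. Thus exact self-similarity is compatible with departures from fractal connectivity, even when each component is an fBm. From three components on, covariances alone can rule out the symmetry, or can force a process that has it to be multifractal. These departures have $\gamma_{pq}\ge0$, whereas those of HfBm have $\gamma_{pq}\le 0$; see Remark~\ref{r:sign}.

Third, we go beyond entry-wise scaling (Theorem~\ref{t:nc}, Section~\ref{s:nc}). For products of independent expanding matrices arriving at rate $\lambda$, with a scalar drift and under a moment condition, we construct exactly invariant processes that are mixing when $\lambda<1$. An example shows that the constant $1$ is optimal for processes whose components are almost surely nonzero.

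The proofs are collected in the Appendix.

\section{Hadamard self-similarity in law}\label{s:model}

The following assumption is in force throughout, and every process that we construct satisfies it.

\medskip
\noindent{\sc Assumption (A)}: $X=\{X(t)\}_{t\in\R}$ is $\R^m$-valued, centered and mean-square continuous. It has strictly stationary increments, $X(0)=0$, and no component vanishes identically.
\medskip

We call $X$ \emph{mixing} if $\mathrm{Cov}(f(U),f'(U'_\tau))\to0$ as $\tau\to\infty$ for all bounded measurable $f,f'$. Here $U,U'$ are finite families of increments and $U'_\tau$ is $U'$ shifted in time by $\tau$. The marginal laws do not depend on $\tau$, so it suffices to check this for bounded Lipschitz functions. Mixing ensures that moments can be recovered from one long sample path.

\begin{definition}\label{d:sss}
$X$ is \emph{self-similar with multiplier} $M=\{M_c\}_{0<c\le1}$ and integral scale $T>0$ if
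\begin{equation}\label{e:sss}
\{X(ct)\}_{0\le t\le T}\fdd\{M_cX(t)\}_{0\le t\le T},\qquad 0<c\le1,
\end{equation}
where $M_c$ is a random $m\times m$ matrix independent of $X$. It is \emph{Hadamard self-similar} if in addition $M_c=\diag(M_{c,1},\dots,M_{c,m})$.
\end{definition}

Let $X$ be Hadamard self-similar and put $\Gamma(t)=\E X(t)X(t)^*$. By \eqref{e:sss} and (A), $\Gamma_{qq}(T)>0$, the variables $M_{c,q}$ are square integrable, and
\[
\E X_p(cs)X_q(ct)=\E[M_{c,p}M_{c,q}]\;\E X_p(s)X_q(t),\qquad s,t\in[0,T].
\]
If $\Gamma_{pq}(T)\ne0$, the factor on the right equals $\Gamma_{pq}(cT)/\Gamma_{pq}(T)$. It is continuous and multiplicative in $c$, hence a power:
\begin{equation}\label{e:hpq}
\E[M_{c,p}M_{c,q}]=c^{2h_{pq}},\qquad \Gamma_{pq}(t)=\Gamma_{pq}(T)(t/T)^{2h_{pq}},\quad 0<t\le T.
\end{equation}
So the entry-wise scaling of \cite{WDCA} is a consequence of \eqref{e:sss}. When \emph{all} entries of $\Gamma(T)$ are nonzero, we say that $X$ \emph{has Hurst matrix} $H=(h_{pq})$. In the same way, for $0<r\le2$,
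\begin{equation}\label{e:zeta}
\E|M_{c,q}|^r=c^{\zeta_q(r)},
\end{equation}
and $\E|X_q(t)|^r$ is proportional to $t^{\zeta_q(r)}$ on $(0,T]$. The function $\zeta_q$ is concave, with $\zeta_q(0)=0$ and $\zeta_q(2)=2h_q$. The \emph{intermittency}
\[
\iota_q=2\zeta_q(1)-\zeta_q(2)\ge0
\]
vanishes exactly when $|M_{c,q}|=c^{h_q}$ a.s.\ for all $c$. We call $X_q$ multifractal if $\iota_q>0$.

\begin{remark}\label{r:sign}
The Cauchy--Schwarz inequality in \eqref{e:hpq} gives $\gamma_{pq}\ge0$, so correlations are strongest at the largest scales of the scaling range. This is the direction reported in \cite{CAH}. The parameter $\delta_{pq}\ge0$ of HfBm is $-\gamma_{pq}$, and describes correlations that fade at infinite scale.

For mixing processes, that kind of departure cannot be obtained by imposing \eqref{e:sss} on all large times. Suppose that $\{X(ck)\}_{k\in\mathbb N}\fdd\{MX(k)\}_{k\in\mathbb N}$ for some $c>0$ and an independent diagonal $M$. The ergodic theorem for the increments gives $M_pM_q\Gamma_{pq}(1)=\Gamma_{pq}(c)$ a.s.\ for all $p,q$. Hence the squared correlations at scales $1$ and $c$ coincide.
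\end{remark}

\section{Admissible multipliers}\label{s:exist}

\subsection{The characterization}

Iterating \eqref{e:sss} multiplies independent copies of the factors, which singles out the following class (cf.\ \cite{Gra}). Let $\G\cong\R^m\times\{\pm1\}^m$ be the group of invertible diagonal matrices. A \emph{L\'evy multiplier} is a family $M_c=\Lambda(\log(1/c))$, where $\Lambda$ is a L\'evy process in $\G$ started at the identity. For such a family, \eqref{e:zeta} defines $\zeta_q(r)\in[-\infty,\infty)$ for every $r\ge0$. If second moments are finite, the first equality in \eqref{e:hpq} defines $h_{pq}$.

\begin{theorem}\label{t:mult}
A L\'evy multiplier $M$ is the multiplier of some mixing Hadamard self-similar process if and only if
\begin{equation}\label{e:cond}
\zeta_q(2)>0\quad\text{and}\quad\max_{0\le r\le1}\zeta_q(r)<1,\qquad q=1,\dots,m.
\end{equation}
Under \eqref{e:cond} there is $\varepsilon>0$ with the following property. For every symmetric matrix $\rho$ with $\rho_{qq}=1$ and $|\rho_{pq}|\le\varepsilon$ for $p\neq q$, the process can be chosen so that $T=1$ and
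\begin{itemize}
\item[$(i)$] its covariance is \eqref{e:ideal} for $s,t\in[0,1]$;
\item[$(ii)$] $X_q$ has a continuous modification whenever $\zeta_q(r)>1$ for some $r>0$;
\item[$(iii)$] $X_q$ is an fBm on the whole line whenever $|M_{c,q}|=c^{h_q}$ for all $c$.
\end{itemize}
\end{theorem}

\begin{remark}
Condition \eqref{e:cond} involves the coordinates of $M$ one at a time, so their dependence is arbitrary. For $m=1$, an fBm of index $b$ in the time of a Bacry--Muzy measure has $\zeta(1/b)=1$. Such processes give no multiplier with $\sup_r\zeta(r)<1$, whereas \eqref{e:cond} allows these. The proof of Theorem~\ref{t:hurst} uses the upper bound in \eqref{e:cond} with no room to spare.
\end{remark}

The rest of this section describes the construction. The process is a superposition of pulses at all scales, with amplitudes governed by a cascade. The difficulty is that a short window also sees the slopes of the long pulses above it. Their amplitudes are not proportional to the multiplier of the window, and this would destroy \eqref{e:sss}. We choose pulses and weights so that the total contribution of the long pulses telescopes to a local quantity.

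\subsection{The cascade}\label{s:cascade}

We identify a compact interval $J=[x,x+a]$ with $(x,a)$ and write $|J|=a$. The measure $dJ=a^{-2}dx\,da$ is invariant under translations and dilations. Following \cite{BM}, let
\[
\pi(dx,da)=dx\,\big(a^{-2}1_{\{a<1\}}\,da+\delta_1(da)\big).
\]
Let $\mathcal N$ be a $\G$-valued independently scattered noise on the space of intervals. That is, $\mathcal N(E)\ed\Lambda(\pi(E))$ when $\pi(E)<\infty$, the values on disjoint sets are independent, and they multiply under disjoint unions. Put
\begin{equation}\label{e:A}
A(J)=\mathcal N\{B:B\supset J\}\quad\text{if }|J|\le1,\qquad A(J)=\diag(|J|^{h_1},\dots,|J|^{h_m})\quad\text{if }|J|>1.
\end{equation}
The field $A$ is stationary under translations and continuous in probability. We fix a measurable version. The next lemma is the Bacry--Muzy scaling property, in the form that we need.

\begin{lemma}\label{l:cascade}
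Let $D$ be an interval with $|D|\le1$. Then $A(D)\ed M_{|D|}$, and $A(D)$ is independent of the field $\{A(D)^{-1}A(J)\}_{J\subset D}$. Transported by the increasing affine map of $D$ onto $[0,1]$, this field has the law of $\{A(J)\}_{J\subset[0,1]}$.
\end{lemma}

\subsection{Refinable pulses}\label{s:pulses}

This subsection is deterministic. Fix even integers $n$ and $K$ with $2\le K\le n/2$. Cut $J$ into $n$ equal parts, numbered from $0$ to $n-1$. The $n/2$ even-numbered parts are the \emph{children} of $J$. They are separated by gaps of length $|J|/n$, and every interval has exactly $n/2$ parents.

Suppose that each interval \emph{selects} $K$ of its children, in a measurable way. Write $P\to J$ if $P$ selects $J$. Let $\mu_J$ be the probability measure on $J$ that gives mass $K^{-k}$ to each interval reached from $J$ by $k$ successive selections. It has no atoms, and $\mu_P=K^{-1}\sum_{J:P\to J}\mu_J$. The \emph{pulse} on $P$ is
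\[
\Psi_P(t)=K^{-1}\sum_{J:\,P\to J}\pm\,\mu_J(-\infty,t],
\]
with the sign $+$ for the leftmost $K/2$ selected children and $-$ for the others. It is continuous, vanishes outside $P$, takes values in $[0,1/2]$, and equals $1/2$ on an interval of length at least $|P|/n$.

Let $S$ be a measurable function of intervals, whose values are nonnegative numbers or positive semidefinite matrices. Assume that
\begin{equation}\label{e:flow}
S(P)\le K^2S(J)\qquad\text{whenever }P\to J,
\end{equation}
and define the \emph{weight}
\begin{equation}\label{e:w}
w(J)=S(J)-\frac1{nK^2}\sum_{P:\,P\to J}S(P).
\end{equation}
The sum has at most $n/2$ terms, so
\begin{equation}\label{e:wS}
\tfrac12S(J)\le w(J)\le S(J).
\end{equation}

\begin{lemma}\label{l:tele}
If $0\le t-s\le\ell/n$ and the right-hand side below is finite, then
\begin{equation}\label{e:tele}
\int_{|J|>\ell}w(J)\big(\Psi_J(t)-\Psi_J(s)\big)^2dJ=\int_{\ell<|J|\le n\ell}S(J)\,\mu_J[s,t]^2\,dJ .
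\end{equation}
\end{lemma}

The left-hand side involves all scales above $\ell$. The right-hand side involves only intervals of length at most $n\ell$ near $[s,t]$.

\subsection{Amplitudes}

The natural choice $S=A_q^2$ need not satisfy \eqref{e:flow}. We replace $|A_q|$ by a minorant, computed from fine to coarse scales as in the proof of Frostman's lemma. Set $\sigma^{(0)}=|A_q|$ and
\begin{equation}\label{e:sigma}
\sigma^{(k+1)}(J)=\min\big\{|A_q(J)|,\ K\times(\text{$K$th largest value of $\sigma^{(k)}$ on the children of $J$})\big\}.
\end{equation}
The sequence decreases to a fixed point $\sigma_q\le|A_q|$ of this recursion. Each interval selects the $K$ children with the largest values of $\sigma_q$, with ties resolved to the left. Then $S_q=\sigma_q^2$ satisfies \eqref{e:flow}. Denote the resulting pulses and weights by $\Psi_{q,J}$ and $w_q(J)$.

Both $\sigma_q(J)$ and $\Psi_{q,J}$ depend only on the values of $|A_q|$ on subintervals of $J$. They are homogeneous in these values, of degrees $1$ and $0$ respectively. The upper bound in \eqref{e:cond} is used only in the next lemma, which shows that the minorant is not zero. We write $LJ$ for the interval concentric with $J$ and $L$ times as long, when $L$ is $3$ or the constant introduced in Section~\ref{s:process}.

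\begin{lemma}\label{l:pos}
Assume \eqref{e:cond}. For each $q$ one can choose $n=n_q$ and $K=K_q$ with the following property. For every $J$ with $|J|<1$ there is an event of positive probability, determined by the restriction of $\mathcal N$ to $\{B:B\subset3J\}$, on which $\sigma_q(J)>0$ almost surely.
\end{lemma}

\subsection{The process}\label{s:process}

Let $\bar n=\max_qn_q$ and $L=1+2(4m+\bar n)$. For an interval $J$, consider the translates $J_q^\pm=J\pm4q|J|$. For either sign, the intervals $3J_1^\pm,\dots,3J_m^\pm$ are disjoint. They lie in $LJ$, as do all parents of the $J^\pm_q$.

Let $W^+$ and $W^-$ be $\R^m$-valued Gaussian white noises on the space of intervals, independent of each other and of $A$. Their covariance measures are $R^\pm dJ$, where $R^\pm$ are correlation matrices. Define
\begin{equation}\label{e:X}
X_q(t)=\sum_\pm\int\sgn A_q(LJ)\,\sqrt{w_q(J_q^\pm)}\,\big\{\Psi_{q,J_q^\pm}(t)-\Psi_{q,J_q^\pm}(0)\big\}\,W_q^\pm(dJ).
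\end{equation}
Correlated pulses in different components have well separated supports. A short window never meets two long correlated pulses, so the cross-covariances are local as well. For suitable $R^\pm$, and after a change of units, \eqref{e:X} is the process of Theorem~\ref{t:mult}.

\section{Admissible Hurst matrices}\label{s:hurst}

\subsection{The characterization}

A matrix $\gamma$ is \emph{squared Euclidean} if $\gamma_{pq}=\|x_p-x_q\|_2^2$ for some points $x_1,\dots,x_m$ of a finite-dimensional space. It is an \emph{$\ell_1$ distance} if $\gamma_{pq}=\|x_p-x_q\|_1$. The points need not be distinct. Both classes are closed convex cones. The second is contained in the first, and is generated by the cuts $|1_F(p)-1_F(q)|$, $F\subset\{1,\dots,m\}$; see \cite{DL}.

\begin{theorem}\label{t:hurst}
Let $H$ be a symmetric matrix with entries in $(0,1)$, and let $\gamma$ be given by \eqref{e:gamma}. Then $H$ is the Hurst matrix of
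\begin{itemize}
\item[$(i)$] a Hadamard self-similar process if and only if $\gamma$ is squared Euclidean;
\item[$(ii)$] a Hadamard self-similar process whose components are all fBms if and only if $\gamma$ is an $\ell_1$ distance;
\item[$(iii)$] a Gaussian Hadamard self-similar process if and only if $\gamma=0$.
\end{itemize}
In each case the process can be chosen mixing, with $T=1$ and with the covariance \eqref{e:ideal} on $[0,1]$, for any sufficiently small nonzero off-diagonal $\rho_{pq}$. In case $(i)$ the multiplier can be chosen log-normal.
\end{theorem}

The ``only if'' statements require neither mixing nor a L\'evy multiplier. The one in $(i)$ is Schoenberg's classical argument \cite{Sch}. The one in $(ii)$ has the following quantitative form.

\begin{proposition}\label{p:stab}
For every Hadamard self-similar process with Hurst matrix $H$ there is an $\ell_1$ distance $d$ such that
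\begin{equation}\label{e:stab}
\big|\sqrt{\gamma_{pq}}-\sqrt{d_{pq}}\big|\le\frac{\sqrt{\iota_p}+\sqrt{\iota_q}}{\sqrt2},\qquad p,q=1,\dots,m.
\end{equation}
If the multiplier is nonnegative, one can take $d=0$.
\end{proposition}

The distance from $\gamma$ to the cone of cuts, which is a second order quantity, therefore bounds the intermittency from below.

\subsection{Examples and consequences}

\begin{example}\label{ex:2}
For $m=2$, every $\gamma_{12}\ge0$ is an $\ell_1$ distance. Two fBms can thus be coupled in an exactly self-similar way, with any cross exponent $h_{12}\in[(h_1+h_2)/2,1)$. If $\gamma_{12}>0$, their correlation tends to $0$ at fine scales. Yet the joint law of $t^{-h_1}|X_1(t)|$ and $t^{-h_2}|X_2(t)|$ does not depend on $t\in(0,1]$. A rejection of fractal connectivity is therefore not a rejection of \eqref{e:sss}.
\end{example}

\begin{example}
Let $m=3$, $\gamma_{12}=\gamma_{23}>0$ and $\gamma_{13}=\theta\gamma_{12}$, with $\theta\geq0$ and all $h_{pq}\in(0,1)$. For $\theta\le2$, $H$ is realized by three fBms. For $2<\theta\le4$ it is realized, but every realization has a multifractal component. For $\theta>4$ no Hadamard self-similar process has this Hurst matrix.
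\end{example}

\begin{remark}
These constraints come from the invariance in law, and not from positive definiteness. Take any $H$ with entries in $(0,1)$ and all $\gamma_{pq}\ge0$. Add independent processes from Example~\ref{ex:2}, one for each pair of coordinates, and normalize. The sum has the covariance \eqref{e:ideal} on $[0,1]$, with all $\rho_{pq}\neq0$.
\end{remark}

\begin{remark}
By Theorem~\ref{t:mult}$(ii)$, the log-normal process in Theorem~\ref{t:hurst}$(i)$ has continuous paths when, for instance, all $h_q>1/2$. We do not claim continuity for every squared Euclidean $\gamma$.
\end{remark}

\section{Noncommuting multipliers}\label{s:nc}

\subsection{Existence and the critical rate}

Let $g_1,g_2,\dots$ be independent $m\times m$ matrices with a common law $\nu$. Let $N$ be an independent Poisson process of rate $\lambda>0$, and consider
\begin{equation}\label{e:Mnc}
M_c=c^{\,b}\,g_1g_2\cdots g_{N(\log(1/c))}.
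\end{equation}
We assume that
\begin{equation}\label{e:nccond}
0<b<1,\qquad g_1g_1^*\ge I\ \text{ a.s.},\qquad\E\|g_1\|^2<\infty,\qquad\lim_{c\to0}\E\|M_c\|^2=0 .
\end{equation}
Under \eqref{e:sss}, the covariance now scales as $\Gamma(cT)=c^{\mathcal L}\Gamma(T)$, where $\mathcal L$ is the linear map $Q\mapsto(2b+\lambda)Q-\lambda\E[g_1Qg_1^*]$. In general this map mixes the entries of $Q$.

\begin{theorem}\label{t:nc}
$(i)$ Under \eqref{e:nccond} there is a self-similar process with multiplier \eqref{e:Mnc}, such that all components of $X(T)$ are almost surely nonzero. If $\lambda<1$, it can be chosen mixing.

$(ii)$ For $m=2$ there are $\nu$ and $b$ such that \eqref{e:nccond} holds for every $\lambda<6/5$, while for $\lambda>1$ no self-similar process with multiplier \eqref{e:Mnc} and $P(X_2(T)=0)=0$ is mixing.
\end{theorem}

\subsection{The matrix cascade}\label{s:stack}

Lemma~\ref{l:tele} already allows matrix weights, so only the cascade has to change. Suppose that we attached a matrix to each interval of a Poisson process, as in \eqref{e:A}, and ordered the factors by length. The factors common to a window would then be interleaved with the others, and could not be extracted on the left. We use the Poisson intervals only to count, and attach the matrices to level sets of the count. This resembles the coding of a labelled tree by its contour function \cite{LeG}.

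Take a Poisson process of open intervals with intensity $\lambda\pi$. Let $k(J)$ be the number of them that contain $J$, and let $U_k$ be the open set of points covered at least $k$ times. Given the intervals, label each connected component of each $U_k$, $k\geq1$, with an independent matrix of law $\nu$. For $k\le k(J)$, let $g_k(J)$ be the label of the component of $U_k$ that contains $J$. Define
\begin{equation}\label{e:Anc}
A(J)=|J|^b\,g_1(J)\cdots g_{k(J)}(J).
\end{equation}
This field has the scaling property of Lemma~\ref{l:cascade}. Its first factor is renewed only at uncovered points, and such points exist exactly when $\lambda<1$, by the covering theorem of Mandelbrot and Shepp \cite{Man,She}.

\section{Conclusion}

Below an integral scale, entry-wise scaling without fractal connectivity can be the second order trace of an exact symmetry. The departure $\gamma_{pq}$ then has a definite meaning: up to a factor $2$, it is the rate at which the multipliers of two components separate in mean square. It is therefore a squared Euclidean distance, and an $\ell_1$ distance when only signs fluctuate. For Hurst matrices with entries in $(0,1)$ there are no other constraints. This suggests testing these two geometric hypotheses along with the hypothesis $\gamma=0$ of \cite{WDCA}.

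Several questions remain open. We have not determined the largest possible correlations $\rho_{pq}$, nor all the Hurst matrices of processes with continuous paths. For noncommuting multipliers, the case $\lambda=1$ and the case of matrix diffusions are not settled.

\begin{thebibliography}{99}

\bibitem{AWJD} P. Abry, H. Wendt, S. Jaffard and G. Didier. Multivariate scale-free temporal dynamics: from spectral (Fourier) to fractal (wavelet) analysis. \emph{C. R. Physique} 20 (2019), 489--501.

\bibitem{ABMB} S. Achard, D. S. Bassett, A. Meyer-Lindenberg and E. Bullmore. Fractal connectivity of long-memory networks. \emph{Phys. Rev. E} 77 (2008), 036104.

\bibitem{BDM} E. Bacry, J. Delour and J.-F. Muzy. A multivariate multifractal model for return fluctuations. arXiv:cond-mat/0009260, 2000.

\bibitem{BM} E. Bacry and J.-F. Muzy. Log-infinitely divisible multifractal processes. \emph{Comm. Math. Phys.} 236 (2003), 449--475.

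\bibitem{BaMa} J. Barral and B. B. Mandelbrot. Multifractal products of cylindrical pulses. \emph{Probab. Theory Related Fields} 124 (2002), 409--430.

\bibitem{CRV} L. Chevillard, R. Rhodes and V. Vargas. Gaussian multiplicative chaos for symmetric isotropic matrices. \emph{J. Stat. Phys.} 150 (2013), 678--703.

\bibitem{CAH} P. Ciuciu, P. Abry and B. J. He. Interplay between functional connectivity and scale-free dynamics in intrinsic fMRI networks. \emph{NeuroImage} 95 (2014), 248--263.

\bibitem{DZ} A. Dembo and O. Zeitouni. \emph{Large Deviations Techniques and Applications}, 2nd ed. Springer, 1998.

\bibitem{DL} M. Deza and M. Laurent. \emph{Geometry of Cuts and Metrics}. Springer, 1997.

\bibitem{DP} G. Didier and V. Pipiras. Integral representations and properties of operator fractional Brownian motions. \emph{Bernoulli} 17 (2011), 1--33.

\bibitem{Fal} K. J. Falconer. Random fractals. \emph{Math. Proc. Cambridge Philos. Soc.} 100 (1986), 559--582.

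\bibitem{Gra} D. Grahovac. Multifractal processes: definition, properties and new examples. \emph{Chaos Solitons Fractals} 134 (2020), 109735.

\bibitem{LPS} F. Lavancier, A. Philippe and D. Surgailis. Covariance function of vector self-similar processes. \emph{Statist. Probab. Lett.} 79 (2009), 2415--2421.

\bibitem{LeG} J.-F. Le Gall. \emph{Spatial Branching Processes, Random Snakes and Partial Differential Equations}. Birkh\"auser, 1999.

\bibitem{Lud} C. Lude\~na. $L^p$-variations for multifractal fractional random walks. \emph{Ann. Appl. Probab.} 18 (2008), 1138--1163.

\bibitem{LP} R. Lyons and R. Pemantle. Random walk in a random environment and first-passage percolation on trees. \emph{Ann. Probab.} 20 (1992), 125--136.

\bibitem{Man} B. B. Mandelbrot. Renewal sets and random cutouts. \emph{Z. Wahrsch. Verw. Gebiete} 22 (1972), 145--157.

\bibitem{MFC} B. B. Mandelbrot, A. Fisher and L. Calvet. A multifractal model of asset returns. Cowles Foundation Discussion Paper 1164, 1997.

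\bibitem{Pem} R. Pemantle. Phase transition in reinforced random walk and RWRE on trees. \emph{Ann. Probab.} 16 (1988), 1229--1241.

\bibitem{Sch} I. J. Schoenberg. Metric spaces and positive definite functions. \emph{Trans. Amer. Math. Soc.} 44 (1938), 522--536.

\bibitem{She} L. A. Shepp. Covering the line with random intervals. \emph{Z. Wahrsch. Verw. Gebiete} 23 (1972), 163--170.

\bibitem{Ven} D. Veneziano. Basic properties and characterization of stochastically self-similar processes in $\R^d$. \emph{Fractals} 7 (1999), 59--78.

\bibitem{WDCA} H. Wendt, G. Didier, S. Combrexelle and P. Abry. Multivariate Hadamard self-similarity: testing fractal connectivity. arXiv:1701.04366, 2017.

\bibitem{ZBM} O. Zarhali, E. Bacry and J.-F. Muzy. From rough to multifractal multidimensional volatility: a multidimensional Log S-fBM model. arXiv:2601.10517, 2026.

\end{thebibliography}

\appendix

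\bigskip
\noindent\textbf{Appendix: proofs}
\medskip

Parts \ref{a:exist}, \ref{a:hurst} and \ref{a:nc} treat Sections \ref{s:exist}, \ref{s:hurst} and \ref{s:nc}, in that order. We use without comment that the joint law of integrals of measurable random fields is determined by their finite-dimensional distributions. For $c>0$, $A_c$ denotes the dilated field $A_c([x,y])=A([cx,cy])$.

\section{Section \ref{s:exist}}\label{a:exist}

\noindent{\sc Proof of Lemma \ref{l:cascade}}: By stationarity, take $D=[0,c]$. Whether $B$ contains a subinterval of $D$ depends only on the trace $B\cap D$. The image of $\pi$ under the trace map has four parts:
\begin{itemize}
\item the density $(y-x)^{-2}dx\,dy$ on traces $[x,y]$ with $0<x<y<c$;
\item the density $(\int_y^1a^{-2}da+1)\,dy=dy/y$ on traces $[0,y]$ with $y<c$;
\item the density $dx/(c-x)$ on traces $[x,c]$ with $x>0$;
\item the mass $\int_c^1(a-c)a^{-2}da+1-c=\log(1/c)$ on the trace $D$.
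\end{itemize}
The last part gives $A(D)$. The first three give $A(D)^{-1}A(J)$, and after dilation by $1/c$ they do not depend on $c$. For $c=1$ the last part is null. $\Box$

\medskip
\noindent{\sc Proof of Lemma \ref{l:tele}}: If $|P|>\ell$, the gaps between the children of $P$ are longer than $t-s$, so $[s,t]$ meets at most one child. Hence
\begin{equation}\label{e:refine}
\big(\Psi_P(t)-\Psi_P(s)\big)^2=\mu_P[s,t]^2=K^{-2}\sum_{J:\,P\to J}\mu_J[s,t]^2 .
\end{equation}
Let $Z_k=\{J:n^k\ell<|J|\le n^{k+1}\ell\}$ and $\beta_k=\int_{Z_k}S(J)\mu_J[s,t]^2dJ$. The map from $P$ to its $i$th child is $(x,a)\mapsto(x+2ia/n,a/n)$. It is a bijection from $Z_{k+1}$ onto $Z_k$, under which $dP=n^{-1}dJ$. By \eqref{e:refine} and \eqref{e:w},
\[
\beta_{k+1}=\int_{Z_k}\frac1{nK^2}\sum_{P:\,P\to J}S(P)\;\mu_J[s,t]^2\,dJ=\int_{Z_k}\big(S(J)-w(J)\big)\mu_J[s,t]^2\,dJ .
\]
Thus $Z_k$ contributes $\beta_k-\beta_{k+1}$ to the left-hand side of \eqref{e:tele}. By \eqref{e:wS}, $0\le\beta_{k+1}\le\beta_k/2$. So these contributions add up to $\beta_0$. $\Box$

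\medskip
\noindent{\sc Proof of Lemma \ref{l:pos}}: We bound $\log|A_q|$ from below by a branching random walk, and then find a regular subtree along which the walk decreases slowly enough. The moment condition in Step 2 is the criterion for flows in random trees of Falconer \cite{Fal} and Lyons and Pemantle \cite{LP}. Step 3 follows an idea of Pemantle \cite{Pem}. Write $\omega(E)=\log|\mathcal N_q(E)|$, so that $\E e^{r\omega(E)}=e^{-\zeta_q(r)\pi(E)}$.

\emph{Step 1: a branching random walk.} Let $n_0$ be a multiple of $4$. Cut an interval $I$ into $n_0$ equal parts numbered from $0$, and call the parts numbered $2,6,10,\dots$ its \emph{offspring}. For the offspring $I'$ of $I$, the intervals $3I'$ are disjoint and contained in $I$. Starting from $J$ we obtain an $(n_0/4)$-ary tree. For an offspring $I'$ of a vertex $I$, put
\[
\xi(I')=\inf_{I''}\ \omega\{B:\ B\supset I'',\ |I'|<|B|\le|I|\},
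\]
where $I''$ runs over $I'$ and its descendants. The vector of the $\xi(I')$ attached to $I$ depends only on the noise on $\{B\subset3I:|I|/n_0<|B|\le|I|\}$. These sets are disjoint for distinct vertices $I$, and $\pi$ agrees with the invariant measure on them. So the vectors are independent and identically distributed. Moreover, all the $\xi(I')$ have the law of one variable $\xi$.

Apart from a null set, an interval $B\supset I''$ that is longer than $I'$ is of one of three kinds. It contains $I'$; or its left endpoint lies in $I'$ to the left of $I''$; or its right endpoint lies in $I'$ to the right of $I''$. Conversely, every interval of these kinds that is longer than $I'$ contains $I''$. Within the range $|I'|<|B|\le|I|$, the first kind has mass $t_0=\log n_0-1+1/n_0$. The other two contribute independent L\'evy processes, indexed by the endpoints of $I''$ and run for a time at most $1$. Hence
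\[
\omega_0-Z\le\xi\le\omega_0,\qquad \omega_0\ed\log|\Lambda_q(t_0)|,
\]
where $Z\ge0$ is independent of $\omega_0$ and is stochastically bounded by a finite variable that does not depend on $n_0$. Let $\bar\zeta=\max_{[0,1]}\zeta_q\in[0,1)$. For some $c_0>0$ independent of $n_0$,
\[
\varphi(r):=\log\Big(\frac{n_0}4\,\E e^{r\xi}\Big)\ge\log\big(c_0\,n_0^{1-\bar\zeta}\big),\qquad0\le r\le1 .
\]
Fix $n_0$ so large that $\varphi\ge1$ on $[0,1]$. The function $\varphi$ is convex, and finite on $[0,2]$.

\emph{Step 2: many slowly decreasing lines.} There is $y>0$ such that
\begin{equation}\label{e:y}
\inf_{r\ge0}\{\varphi(r)+ry\}>y .
\end{equation}
If $\varphi'(1)<0$, take $y=-\varphi'(1)$; then $\varphi(r)+(r-1)y\ge\varphi(1)\geq1$. Otherwise $\varphi\ge1$ on $[0,\infty)$, and $y=1/2$ will do. For i.i.d.\ copies $\xi_i$ of $\xi$, Cram\'er's theorem \cite[Section 2.2.1]{DZ} states that
\[
\lim_{k\to\infty}k^{-1}\log P(\xi_1+\dots+\xi_k\ge-ky)=\inf_{r\ge0}\{\log\E e^{r\xi}+ry\}.
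\]
Keep a vertex of generation $k$ if the sum of the $\xi$ along its line of descent is at least $-ky$. By \eqref{e:y}, we can fix $k$ so that the mean number of kept vertices is $\bar m>e^{ky}$. Repeat the rule from each kept vertex. This gives a Galton--Watson tree with bounded offspring and mean $\bar m>1$.

\emph{Step 3: a regular subtree.} Let $Y_j$ be the size of its $j$th generation. The martingale $Y_j/\bar m^j$ is bounded in $L^2$, so its limit is positive with some probability $2\theta>0$. Let $K^{(j)}$ be the least even integer that is at least $e^{jky}$. Since $K^{(j)}/\bar m^j\to0$, we can fix $j$ with
\[
P\big(\mathrm{Bin}(Y_j,\theta)\ge K^{(j)}\big)\ge\theta .
\]
Put $K=K^{(j)}$ and $n=n_0^{jk}$, and observe the Galton--Watson tree every $j$ generations. The successors of a vertex in this tree are children in the sense of Section~\ref{s:pulses}, because their numbers have an even last digit in the even base $n_0$. In particular $K\le n/2$.

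Let $p_d$ be the probability that this tree contains a $K$-ary subtree of depth $d$ rooted at $J$. Then $p_0=1$ and $p_{d+1}=P(\mathrm{Bin}(Y_j,p_d)\ge K)$, so $p_d\ge\theta$ for all $d$. By K\"onig's lemma, there is an infinite $K$-ary subtree with probability at least $\theta$. This event is determined by the noise on $\{B\subset3J\}$.

On this event, let $I$ be a vertex at depth $d$ of the subtree. Splitting $\{B\supset I\}$ according to length gives
\[
\log|A_q(I)|\ge\omega\{B\supset I:|B|>|J|\}-djky .
\]
The first term is a.s.\ bounded below, uniformly over the descendants $I$ of $J$, by the same splitting into three kinds as in Step 1. So $|A_q(I)|\ge\eta K^{-d}$ throughout the subtree, for some random $\eta>0$. By induction in \eqref{e:sigma}, every $\sigma^{(i)}$ satisfies the same bound on the subtree. Hence $\sigma_q(J)\ge\eta$. $\Box$

\medskip
\noindent{\sc Proof of Theorem \ref{t:mult}, necessity}: We have $\Gamma_{qq}(cT)=c^{\zeta_q(2)}\Gamma_{qq}(T)$. Mean-square continuity gives $\zeta_q(2)>0$.

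Suppose that $\zeta_q(r)\ge1$ for some $r\in(0,1]$. Put $\Delta_k=X_q(kT/2)-X_q((k-1)T/2)$. Then
\[
\E|\Delta_1|^r+\E|\Delta_2|^r=2^{1-\zeta_q(r)}\,\E|\Delta_1+\Delta_2|^r\le\E|\Delta_1+\Delta_2|^r .
\]
But $|u+v|^r\le|u|^r+|v|^r$, with strict inequality if $uv<0$. So $\Delta_1\Delta_2\ge0$ a.s. The event $\{X_q(T)=0\}$ is therefore contained, up to a null set, in $\{\Delta_1=0\}$ and in $\{\Delta_2=0\}$. The three events have the same probability, because $M_{1/2}$ is invertible. Hence $\sgn\Delta_1=\sgn\Delta_2$ a.s., with values in $\{-1,0,1\}$. By stationarity all the $\Delta_k$ have the same sign, and by mixing this sign is deterministic. Since $X$ is centered, it is $0$. This contradicts $\Gamma_{qq}(T)>0$. $\Box$

\medskip
\noindent{\sc Proof of Theorem \ref{t:mult}, sufficiency}: Let $X$ be given by \eqref{e:X}.

\emph{Step 1: moments.} The maps $J\mapsto J_q^\pm$ preserve $dJ$. So the conditional variance of $X_q(t)-X_q(s)$ given $A$ is
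\[
V_q(s,t)=2\int w_q(J)\big(\Psi_{q,J}(t)-\Psi_{q,J}(s)\big)^2dJ .
\]
Let $0<u=t-s\le\bar n^{-2}$ and apply Lemma~\ref{l:tele} with $\ell=n_qu$. We have $w_q\le S_q\le A_q^2$. A pulse vanishes outside its interval, and an interval longer than $u$ that meets $[s,t]$ contains $s$ or $t$. Therefore
\[
V_q(s,t)\le2\int_{|J|\le\bar n^2u}A_q(J)^2\,\big(1_J(s)+1_J(t)\big)\,dJ .
\]
If $r\ge2$ and $\zeta_q(r)>0$, Minkowski's inequality gives
\begin{equation}\label{e:mom}
\|V_q(s,t)\|_{L^{r/2}}\le4\int_0^{\bar n^2u}a^{2\zeta_q(r)/r}\,\frac{da}a=Cu^{2\zeta_q(r)/r}.
\end{equation}
The case $r=2$, with the triangle inequality for longer increments, shows that $X$ is well defined, square integrable and mean-square continuous. Given $A$, it is centered and Gaussian. Its increments are stationary, because the construction commutes with translations.

By \eqref{e:wS} and stationarity, for $0<t<1$,
\[
\E V_q(0,t)\ge\E\int_{|J|<t}S_q(J)\Psi_{q,J}(0)^2dJ=\int_0^t\E\Big[S_q([0,a])\int\Psi_{q,[0,a]}(v)^2dv\Big]\frac{da}{a^2}.
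\]
This is positive by Lemma~\ref{l:pos}. So (A) holds.

\emph{Step 2: mixing.} Let $X^{(\ell)}$ be defined by \eqref{e:X} with the integral restricted to $|J|\le\ell$. Its increments over a time interval depend only on the restrictions of $\mathcal N$ and $W^\pm$ to a bounded neighborhood, of a size depending on $\ell$. Hence distant families of increments of $X^{(\ell)}$ are independent. As $\ell\to\infty$, these increments converge in $L^2$ to those of $X$, uniformly under time shifts. Testing against bounded Lipschitz functions shows that $X$ is mixing.

\emph{Step 3: self-similarity.} Let $T=1/(2+2\max\{\bar n^2,L\})$ and $\tau=cT$ with $0<c\le1$. Consider the conditional covariance of $X$ on $[0,\tau]$. Its diagonal entries are determined by $V_q$ through polarization. For $0\le s\le t\le\tau$, Lemma~\ref{l:tele} gives
\begin{equation}\label{e:Vloc}
V_q(s,t)=2\int_{|J|\le n_q\tau}w_q(J)\big(\Psi_{q,J}(t)-\Psi_{q,J}(s)\big)^2dJ+2\int_{n_q\tau<|J|\le n_q^2\tau}S_q(J)\mu_{q,J}[s,t]^2dJ .
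\end{equation}
For $p\ne q$, the entry at $(s,t)$ is
\begin{equation}\label{e:Cloc}
\sum_\pm R_{pq}^\pm\int Q^\pm(J)\,\big\{\Psi_{p,J_p^\pm}(s)-\Psi_{p,J_p^\pm}(0)\big\}\big\{\Psi_{q,J_q^\pm}(t)-\Psi_{q,J_q^\pm}(0)\big\}\,dJ,
\end{equation}
where $Q^\pm(J)=\sgn(A_p(LJ)A_q(LJ))\,(w_p(J_p^\pm)w_q(J_q^\pm))^{1/2}$. The integrand vanishes unless both $J_p^\pm$ and $J_q^\pm$ meet $[0,\tau]$, which forces $|J|\le\tau$.

Thus \eqref{e:Vloc} and \eqref{e:Cloc} use $A$ only inside intervals that meet $[0,\tau]$ and have length at most $\max\{\bar n^2,L\}\tau$. These lie in $[-c/2,c/2]$. So the two formulas express the conditional covariance as a functional $\mathcal C_\tau[A]$ of the restriction of $A$ to subintervals of $[-c/2,c/2]$. By the dilation invariance of $dJ$ and the homogeneity of the amplitudes and pulses,
\begin{equation}\label{e:equiv}
\mathcal C_{cT}[A](cs,ct)=\mathcal C_T[A_c](s,t),\qquad\mathcal C_T[gA]=g\,\mathcal C_T[A]\,g^*\quad(g\in\G).
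\end{equation}
By Lemma~\ref{l:cascade}, on subintervals of $[-1/2,1/2]$ the field $A_c$ has the law of $M_cA$, with $M_c$ independent of $A$. Both sides of \eqref{e:sss} are therefore mixtures of centered Gaussian laws, with the same distribution for the random covariance. This proves \eqref{e:sss}.

\emph{Step 4: the covariance.} By Steps 1 and 3, $\E X_q(t)^2=v_qt^{2h_q}$ on $[0,T]$, with $v_q>0$ independent of $R^\pm$. Stationarity of the increments gives the diagonal entries of \eqref{e:ideal}, up to the factor $v_q$.

Let $p<q$. For $|u|\le T$, set
\[
\kappa^\pm(u)=\int\E\big[Q^\pm(J)\,\Psi_{p,J_p^\pm}(0)\,\Psi_{q,J_q^\pm}(u)\big]\,dJ .
\]
The integrand vanishes unless $\pm u>0$, $0\in J_p^\pm$ and $3|J|\le|u|\le4m|J|$. So the integral converges absolutely, and $|LJ|\le1$ on its support. Apply Lemma~\ref{l:cascade} with $D=LJ$, where $J=[x,x+a]$. By homogeneity, the variable in brackets is $A_p(D)A_q(D)$ times a nonnegative functional of the independent field $A(D)^{-1}A$. Its expectation therefore has the form
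\[
(La)^{2h_{pq}}\,G^\pm\Big(\frac{-x}a,\frac{u-x}a\Big),\qquad G^\pm\ge0 .
\]
The intervals $3J_p^\pm$ and $3J_q^\pm$ are disjoint. Hence the two events given by Lemma~\ref{l:pos} are independent, and $w_p(J_p^\pm)w_q(J_q^\pm)>0$ with positive probability. Pulses have positive integral, so $\iint G^\pm>0$. The map $(x,a)\mapsto(-x/a,(\pm1-x)/a)$ is a diffeomorphism onto a half-plane that contains the support of $G^\pm$. After the substitution $(x,a)\mapsto|u|(x,a)$, we conclude that
\[
\kappa^\pm(u)=k_{pq}^\pm\,|u|^{2h_{pq}}\,1_{\{\pm u>0\}},\qquad k_{pq}^\pm>0 .
\]
By \eqref{e:Cloc} and stationarity, for $s,t\in[0,T]$,
\[
\E X_p(s)X_q(t)=\sum_\pm R_{pq}^\pm\big\{\kappa^\pm(t-s)-\kappa^\pm(-s)-\kappa^\pm(t)\big\}.
\]
Choose $R_{pq}^\pm=-r_{pq}/(2k_{pq}^\pm)$. For all sufficiently small $r_{pq}$, the matrices $R^\pm$ are positive definite. The last display then equals $\frac12r_{pq}\{s^{2h_{pq}}+t^{2h_{pq}}-|t-s|^{2h_{pq}}\}$. Replacing $X_q(t)$ by $v_q^{-1/2}T^{-h_q}X_q(Tt)$ gives $(i)$.

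\emph{Step 5: the components.} Suppose that $\zeta_q(r)>1$. For small $|t-s|$ we have $\E|X_q(t)-X_q(s)|^r\le C|t-s|^{\zeta_q(r)}$. This follows from \eqref{e:mom} and conditional Gaussianity if $r\ge2$, and from \eqref{e:sss} if $r<2$. Kolmogorov's criterion gives $(ii)$.

If $|M_{c,q}|=c^{h_q}$, then \eqref{e:A} gives $|A_q(J)|=|J|^{h_q}$ at all scales. So $V_q$ is deterministic, invariant under translations and homogeneous of degree $2h_q$. The conditional law of $X_q$ given $A$ is then that of one fixed fBm. This is $(iii)$. $\Box$

\section{Section \ref{s:hurst}}\label{a:hurst}

Throughout, $c=e^{-s}$. By \eqref{e:hpq} and \eqref{e:zeta}, as $s\downarrow0$,
\begin{align}
\E(M_{c,p}-M_{c,q})^2&=c^{2h_p}+c^{2h_q}-2c^{2h_{pq}}=2\gamma_{pq}\,s+O(s^2),\label{e:sep}\\
\E(|M_{c,q}|-1)^2&=c^{\zeta_q(2)}-2c^{\zeta_q(1)}+1=\iota_q\,s+O(s^2).\label{e:int}
\end{align}

\noindent{\sc Proof of Proposition \ref{p:stab}}: Let $e_q=1$ if $M_{c,q}\ge0$ and $e_q=-1$ otherwise. The matrix $d^{(s)}_{pq}=\E(e_p-e_q)^2/(2s)$ is a nonnegative combination of cuts. Since $|M_{c,q}-e_q|=\big||M_{c,q}|-1\big|$, the triangle inequality in $L^2$, with \eqref{e:sep} and \eqref{e:int}, gives
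\[
\Big|\sqrt{2\gamma_{pq}}-\sqrt{2d^{(s)}_{pq}}\Big|\le\sqrt{\iota_p}+\sqrt{\iota_q}+o(1).
\]
So $d^{(s)}$ is bounded as $s\downarrow0$. Any limit point is an $\ell_1$ distance that satisfies \eqref{e:stab}. For a nonnegative multiplier, $d^{(s)}=0$. $\Box$

\medskip
\noindent{\sc Proof of Theorem \ref{t:hurst}}: $(i)$ By \eqref{e:sep}, $\gamma$ is a limit of squared distance matrices of $m$ points in $L^2$. It is therefore squared Euclidean.

Conversely, write $\gamma_{pq}=\frac12\|x_p-x_q\|^2$, with the Euclidean norm. The origin is ours to choose, and we choose it as in the proof of Jung's theorem. The function
\[
F(o)=\max_q\big\{h_q+\tfrac12\|x_q-o\|^2\big\}
\]
attains its minimum. Translate the points so that it does so at $o=0$. Then $0$ is a convex combination $\sum_q\alpha_qx_q$ of the points at which the maximum is attained. Otherwise a small move toward their convex hull would decrease $F$. As $h_{pq}=\frac12(h_p+h_q)+\frac14\|x_p-x_q\|^2$, we get
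\begin{equation}\label{e:jung}
F(0)=\sum_q\alpha_q\big(h_q+\tfrac12\|x_q\|^2\big)=\sum_{p,q}\alpha_p\alpha_qh_{pq}<1 .
\end{equation}
Let $\mathbf B$ be a standard Brownian motion in the space of the $x_q$, and put
\[
M_{c,q}=\exp\big\{\langle x_q,\mathbf B(s)\rangle-(h_q+\|x_q\|^2)s\big\}.
\]
Then $\E M_{c,p}M_{c,q}=c^{2h_{pq}}$ and $\zeta_q(r)=(h_q+\|x_q\|^2)r-\frac12\|x_q\|^2r^2$. In particular $\zeta_q(2)=2h_q>0$ and $\zeta_q'(1)=h_q>0$. So the maximum of $\zeta_q$ on $[0,1]$ is $\zeta_q(1)=h_q+\frac12\|x_q\|^2$, which is less than $1$ by \eqref{e:jung}. Theorem~\ref{t:mult} applies.

$(ii)$ An fBm has $\iota_q=0$, so Proposition~\ref{p:stab} gives $\gamma=d$.

Conversely, let $\gamma_{pq}=\sum_F\alpha_F|1_F(p)-1_F(q)|$ with $\alpha_F\ge0$. Take independent Poisson processes $N_F$ of rates $\alpha_F/2$, and put
\[
M_{c,q}=c^{h_q}\prod_{F\ni q}(-1)^{N_F(s)} .
\]
Since $\E(-1)^{N_F(s)}=c^{\alpha_F}$, we have $\E M_{c,p}M_{c,q}=c^{h_p+h_q+\gamma_{pq}}$. Also $\zeta_q(r)=h_qr$, so \eqref{e:cond} holds. Apply Theorem~\ref{t:mult}, including part $(iii)$.

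$(iii)$ If $X$ is Gaussian, then $\iota_q=0$, so $|M_{c,q}|=c^{h_q}$ a.s. Hence $\E X_p(t)^2X_q(t)^2$ is proportional to $t^{2h_p+2h_q}$ on $(0,T]$. By the Isserlis formula, this moment equals $\Gamma_{pp}(t)\Gamma_{qq}(t)+2\Gamma_{pq}(t)^2$. As $\Gamma_{pq}(T)\ne0$, we get $\gamma_{pq}=0$.

Conversely, for $M_c=\diag(c^{h_1},\dots,c^{h_m})$ the field $A$ is deterministic, and the process \eqref{e:X} is Gaussian. $\Box$

\section{Section \ref{s:nc}}\label{a:nc}

\noindent{\sc Proof of Theorem \ref{t:nc}$(i)$}: Let $A$ be the stationary field \eqref{e:Anc}.

\emph{Step 1: scaling of the cascade.} Let $|D|=c\le1$. By the computation in the proof of Lemma~\ref{l:cascade}, $k_0=k(D)$ is Poisson with mean $\lambda\log(1/c)$. The traces on $D$ of the remaining intervals are independent of $k_0$, and their rescaled law does not depend on $c$.

For $k\le k_0$ we have $D\subset U_k$. For $k\ge1$, the set $U_{k_0+k}\cap D$ consists of the points covered at least $k$ times by the remaining traces. Two points of $D$ lie in the same component of $U_k$ if and only if they lie in the same component of $U_k\cap D$. So distinct components seen in $D$ carry independent labels.

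It follows that $A(D)=c^bg_1(D)\cdots g_{k_0}(D)\ed M_c$. It also follows that $A(D)^{-1}A(J)$, for $J\subset D$, is obtained by applying the rule \eqref{e:Anc} to the rescaled remaining traces, with fresh labels. Hence Lemma~\ref{l:cascade} holds for this field.

\emph{Step 2: the process.} Put $S=AA^*$. If $J\subset P$, then $A(J)=(|J|/|P|)^bA(P)g$, where $g$ is a possibly empty product of labels and so $gg^*\ge I$. Thus $S(P)\le(|P|/|J|)^{2b}S(J)$. Since $b<1$, we can take $n$ divisible by $4$ with $K:=n/2\ge n^b$. Let every interval select all its children. Then \eqref{e:flow} holds and the pulses are deterministic. With an independent standard $\R^m$-valued white noise $W$, define
\[
X(t)=\int\big\{\Psi_J(t)-\Psi_J(0)\big\}\,w(J)^{1/2}\,W(dJ).
\]
Its conditional covariance is determined, through polarization, by the matrices $V(s,t)=\int w(J)(\Psi_J(t)-\Psi_J(s))^2dJ$.

The function $c\mapsto\E\|M_c\|^2$ is submultiplicative, locally bounded and tends to $0$ at $0$. So it is at most $Cc^\epsilon$ for some $\epsilon>0$. The bound \eqref{e:mom} with $r=2$ now applies to the trace of $V$, with $\epsilon$ in place of $\zeta_q(2)$. Since $w\ge S/2$ is positive definite, so is $V(0,t)$ for $t>0$. This gives (A), and shows that the components of $X(t)$ are a.s.\ nonzero.

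Lemma~\ref{l:tele} expresses $V$ locally, as in \eqref{e:Vloc}. Both $S$ and $w$ transform by congruence when $A$ is replaced by $gA$, so \eqref{e:equiv} holds for every invertible matrix $g$. Step 3 of the proof of Theorem~\ref{t:mult} then gives \eqref{e:sss}.

\emph{Step 3: mixing.} Shepp's theorem \cite{She} concerns Poisson intervals $(x,x+a)$ with intensity $dx\,\vartheta(da)$. It states that they cover $\R$ with probability $1$ or $0$ according as
\[
\int_0^1\exp\Big\{\int_u^\infty(a-u)\,\vartheta(da)\Big\}du
\]
diverges or converges. Here the integrand is $u^{-\lambda}$. So for $\lambda<1$, the probability that a given interval is entirely covered tends to $0$ as its length grows.

Let $D$ be a bounded interval. For large $\tau$, the Poisson traces on $D$ and on $D+\tau$ are independent. If some point between the two windows is uncovered, then no component of any $U_k$ meets both, and their labels are conditionally independent. The joint law of the restrictions of $A$ to the two windows therefore approaches the product law in total variation. Truncating at $|J|\le\ell$, as in Step 2 of the proof of Theorem~\ref{t:mult}, shows that $X$ is mixing. $\Box$

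\medskip
\noindent{\sc Proof of Theorem \ref{t:nc}$(ii)$}: Let $b=9/10$, and let $\nu$ give masses $999/1000$ and $1/1000$ to
\[
\begin{pmatrix}1&0\\0&3/2\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}2&6\\0&8\end{pmatrix}.
\]
Both satisfy $gg^*\ge I$, and $\E\|g_1\|^2\le9/4+104/1000<5/2$. Hence $\E\|M_c\|^2\le c^{9/5-3\lambda/2}$, and \eqref{e:nccond} holds for $\lambda<6/5$.

The two matrices act on the ratio $z$ of the first to the second coordinate by $z\mapsto2z/3$ and $z\mapsto(z+3)/4$. They map $[0,1]$ onto $[0,2/3]$ and $[3/4,1]$ respectively. So $M_c$ acts by a random affine map $F_c$ that sends $[0,1]$ into itself. Its slope lies in $(0,1]$ and tends to $0$ in probability as $c\to0$.

Let $\lambda>1$, and let $X$ be self-similar with this multiplier, with $X_2(T)\ne0$ a.s. We may take $T=1$. By \eqref{e:sss}, each increment of $X_2$ of length at most $1$ is a.s.\ nonzero. Let $z_\epsilon(t)$ be the ratio of the coordinates of $X(t+\epsilon)-X(t)$, for $0<\epsilon\le1$. Since $z_\epsilon(0)\ed F_\epsilon(z_1(0))$, these variables are tight, and their distance to $[0,1]$ tends to $0$ in probability. Moreover,
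\[
z_{c\epsilon}(0)-z_c(0)\ed F_c(z_\epsilon(0))-F_c(z_1(0)),
\]
which tends to $0$ in probability as $c\to0$, uniformly in $\epsilon$. So $z_\epsilon(t)$ converges in probability to a stationary process $z(t)$ with values in $[0,1]$. Passing to the limit in \eqref{e:sss} gives
\[
\big(z(0),z(c/2)\big)\ed\big(F_c(z(0)),F_c(z(1/2))\big).
\]
With probability $1-c^\lambda$, the product \eqref{e:Mnc} contains at least one matrix. Both points on the right then lie in the image of $[0,1]$ under $g_1$. Letting $c\to0$, we see that $z(0)\notin(2/3,3/4)$ a.s., and that $\chi(t)=1_{\{z(t)>7/10\}}$ has mean $1/1000$. We also get $P(\chi(0)\ne\chi(c/2))\le c^\lambda$. By stationarity, for every $t>0$ and every integer $k\ge2t$,
\[
P(\chi(0)\ne\chi(t))\le k\,(2t/k)^\lambda .
\]
Since $\lambda>1$, letting $k\to\infty$ gives $\chi(t)=\chi(0)$ a.s. But $\chi(t)$ is the limit in $L^2$ of $1_{\{z_\epsilon(t)>7/10\}}$, uniformly in $t$. If $X$ were mixing, $\mathrm{Cov}(\chi(0),\chi(t))$ would tend to $0$, whereas it equals $\mathrm{Var}\,\chi(0)>0$. $\Box$

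\end{document}
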